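# Energy-Area-Accuracy Limits of Coded In-memory Computing with Gaussian Operands and Linear Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the compute SNR of an in-memory computing architecture (IMC) can be raised by changing how operands are mapped to bits. We assume i.i.d. Gaussian operands, binary cells with uncorrelated relative mismatch $\sigma$, and a linear readout with fixed gains. The encoders are arbitrary, and neither they nor the ADCs are charged. For charge summing cells with $E$ discharges per multiply-accumulate and activity factor $\alpha\le\alpha_*\approx0.073$, every code for a matrix-vector product obeys $\mathrm{SNR}\le1+G(\alpha)E/\sigma^2$. The function $G$ is explicit and grows as $\ln^2(1/\alpha)$. A sparse crossbar code attains the bound asymptotically as $E\to\infty$, with the dimensions allowed to grow. In the same limit: 1) codes that treat each operand entry separately, such as bit slicing, have a coefficient of at most $\pi^2/4$ in place of $G$; 2) the best codes for a single dot product have a coefficient of order $\ln(1/\alpha)$ when $\alpha$ is small and $\sigma^2\le\alpha$; 3) with XNOR cells, binarization costs exactly a factor $(\pi/2)^2$ for matrix-vector products. For a single dot product it costs a factor tending to $K_G^2$ as $\sigma\to0$, where $K_G$ is Grothendieck's constant.

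## I. Introduction

IMCs compute dot products (DPs) and matrix-vector multiplies (MVMs) by summing the outputs of noisy bit-cells. Gonugondla, Sakr, Dbouk and Shanbhag [1] modeled the noise and energy of charge summing (QS) and charge redistribution (QR) circuits. They showed how to assign precisions so that the total SNR approaches the SNR of the analog core, which they identified as the limit on accuracy.

That analog SNR depends on the number representation as well as on the circuit. The QS architecture of [1] slices both operands into binary digits. It therefore spends as much charge on the least significant product as on the most significant one. Since weights are written once and activations are shared by many columns, much more elaborate representations are conceivable. This leads to the question:

*What is the largest compute SNR that any mapping of operands to bit-cells can obtain from a given number of cell accesses and discharges?*

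Earlier work optimizes within fixed families of representations. Garg et al. [2] trade energy for precision by repetition. Le Gallo et al. [3], and Aktukmak and Roberts [4], choose the base in which a weight is split over several cells. Kavishwar and Shanbhag [5] optimize the ADC for a given representation. Limits on quantized matrix multiplication, over all codes [6] or over linear transforms [7], concern quantization error and involve neither cell mismatch nor discharge energy. We know of no earlier matching upper and lower bounds over all encoders for these circuits.

We answer the question at high SNR, for Gaussian operands and linear readout, by:

1. proving an upper bound for all codes and all dimensions, and constructing a crossbar code that meets it asymptotically (Theorem 1);
2. showing that entry-by-entry representations fall short of it by a factor that is unbounded as the activity decreases (Theorem 2);
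3. showing that, for precise cells, the limit can require coding across outputs as well (Theorems 3 and 4).

Section II defines the model. Sections III and IV treat MVMs and single DPs. Section V evaluates the limits, and Section VI draws design conclusions. The proofs are in the appendices.

## II. Notation and Preliminaries

### A. General Notation

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$ and $\|Y\|=\|Y\|_2$. The standard normal density and upper tail are $\varphi$ and $Q$. For $p=Q(\tau)$, define
$$I(p)=\varphi(\tau),\qquad J(p)=I(p)^2/p,$$
with both equal to zero at $p=0$ and $p=1$.

### B. The Coded IMC Model

The ideal output is $y_{\rm o}=Wx$. All entries of $x\in\mathbb R^N$ and $W\in\mathbb R^{P\times N}$ are independent standard normal variables. A *code* with $M$ cell accesses produces
$$y=\sum_{k=1}^M c_k\,a_k(x)\,b_k(W)\,(1+\delta_k)+f(x)+g(W).\tag{1}$$
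The input bits $a_k$ and stored bits $b_k$ are arbitrary measurable functions. The gains $c_k\in\mathbb R^P$ are fixed, and $f,g$ are square-integrable digital offsets. The errors $\delta_k$ have mean zero and variance $\sigma^2>0$. They are mutually uncorrelated and independent of the operands.

We consider two cell types.

- **AND cells** have $a_k,b_k\in\{0,1\}$. A cell draws charge and adds noise only if both bits are 1. This is the QS mismatch model of [1], with $\sigma=\sigma_{\rm D}$.
- **XNOR cells** have $a_k,b_k\in\{-1,1\}$. Every access adds noise of variance $\sigma^2$, as thermal noise does in the QR model.

Let $\theta_k=\mathbb E[a_k^2b_k^2]$, and let $\Delta$ be the value of $y-y_{\rm o}$ when all $\delta_k=0$. Then
$$\mathrm{MSE}=\|\Delta\|^2+\sigma^2\sum_k|c_k|^2\theta_k,\qquad \mathrm{SNR}=\frac{NP}{\mathrm{MSE}}.\tag{2}$$
This corresponds to the pre-ADC SNR of [1] without headroom clipping. Our upper bounds remain valid if clipping and ADC errors are added as uncorrelated noise. They do not cover nonlinear readouts that round the noise away, such as that of [5].

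### C. Energy and Area-Delay Budgets

An MVM contains $NP$ multiply-accumulates (MACs). An AND code has *budget* $(R,\alpha)$ if
$$M\le RNP,\qquad \sum_k\theta_k\le ENP,\qquad E=\alpha R.\tag{3}$$
Here $R$ counts accesses per MAC and measures the area-delay product. The quantity $E$ counts expected unit discharges per MAC, to which the bit-line energy in [1] is proportional. Their ratio $\alpha$ is the *activity factor*. XNOR codes are constrained only by $M\le RNP$.

Let $S(R,\alpha)$ and $S^{\pm}(R)$ be the suprema of the SNR over all $N$, $P$ and codes within budget, for AND and XNOR cells respectively. A subscript DP restricts the supremum to $P=1$.

## III. Compute SNR Limits of Coded MVMs

### A. The Energy-Area-Accuracy Law

Define
$$G(\alpha)=\left(\frac{\varphi(\tau)}{Q(\tau)}\right)^4,\qquad\text{where } Q(\tau)^2=\alpha.\tag{4}$$
Standard Gaussian tail estimates give $G(\alpha)\sim\ln^2(1/\alpha)$ as $\alpha\to0$. Let $\tau_*\approx0.612$ solve $\varphi(\tau)=2\tau Q(\tau)$, and put $\alpha_*=Q(\tau_*)^2\approx0.073$.

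**Theorem 1.** *In the model of Section II, for $0<\alpha\le\alpha_*$ and all $R,\sigma>0$,*
$$S(R,\alpha)\le1+\frac{G(\alpha)E}{\sigma^2},\qquad S^\pm(R)\le1+\frac{4R}{\pi^2\sigma^2}.\tag{5}$$
*For $\alpha>\alpha_*$, the first bound holds with $G(\alpha)E$ replaced by $\alpha_*G(\alpha_*)R\approx0.164R$. In every case, the ratio of the two sides tends to 1 as $R\to\infty$ with $\alpha$ and $\sigma$ fixed.*

The AND bounds come from a statement about individual cells. If $p_k=\mathbb Ea_k$ and $q_k=\mathbb Eb_k$, then
$$\mathrm{SNR}\le1+\frac1{\sigma^2NP}\sum_kJ(p_k)J(q_k).\tag{6}$$

Suppose that each output is allowed $H=EN$ discharges on average. Then (5) reads $N(\mathrm{SNR}-1)\le G(\alpha)H/\sigma^2$. An inverse relation between dimension and SNR, like the one observed for bit slicing in [1], thus constrains every code at a given activity.

### B. A Sparse Crossbar Code

Fix $p,q\in(0,1/2]$ and take $N=P=n$. The code uses two overcomplete families of vectors, $(g_k)$ and $(h_l)$.

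1. Expand $x$ in the $g_k$, with coefficients $u_k\in[0,1]$ of average at most $p$.
2. Expand each $Wg_k$ in the $h_l$, with coefficients $v_{kl}\in[0,1]$ of average at most $q$. Then $Wx$ is a fixed multiple of $\sum_lh_l\sum_ku_kv_{kl}$.
3. Compute $\sum_ku_kv_{kl}$ on bit-line $l$, giving each product a group of equally weighted cells.
4. Combine the bit-line outputs digitally, using the vectors $h_l$.

At most a fraction $p$ of the accesses have input bit 1, and at most a fraction $pq$ discharge. Appendix B shows that for each $\varepsilon>0$, as $R\to\infty$ with $n=\lceil\ln^2R\rceil$,
$$\mathrm{SNR}\ge\frac{1-o(1)}{(1+\varepsilon)^{12}}\cdot\frac{J(p)J(q)R}{\sigma^2}.\tag{7}$$
Tiling gives the same SNR whenever $N$ and $P$ are multiples of $n$. Each cell is used once per MVM, so independent static mismatch satisfies the noise assumption.

The expansions are sparse, nonnegative versions of Kashin representations [8]. Step 3 uses a unary multiplier known from stochastic computing [9], [10].

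Equations (6) and (7) also handle other energy models. Suppose access $k$ costs $\theta_k+\omega p_k+\omega_0$, where $\omega\ge0$ is a word-line cost and $\omega_0>0$ is a static cost. As the total cost $E_{\rm tot}$ per MAC grows, the best SNR is asymptotic to
$$\frac{E_{\rm tot}}{\sigma^2}\max_{0<p,q\le1/2}\frac{J(p)J(q)}{pq+\omega p+\omega_0}.\tag{8}$$
Larger $p$ or $q$ cannot help, because $J(1-p)\le J(p)$ for $p\le1/2$.

### C. Scalar Codes

Call a code *scalar* if each $a_k$ depends on one entry of $x$ and each $b_k$ on one entry of $W$. Examples are two's complement, sign-magnitude, thermometer and overlapping-base representations on binary cells, with any amount of repetition.

**Theorem 2.** *Every scalar AND code with budget $(R,\alpha)$ satisfies*
$$\mathrm{SNR}\le\frac{\pi^2}4\left(1+\frac E{\sigma^2}\right).\tag{9}$$

By rotation invariance, (9) also holds if a scalar code is applied to $Ux$ and $VWU^{\mathsf T}$ for fixed orthogonal $U,V$. Scalar codes therefore gain only a bounded amount from sparsity, whereas $G$ is unbounded.

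## IV. Compute SNR Limits of a Single DP

Step 4 above mixes different outputs. The architectures in [1] compute each DP separately, so it matters whether this mixing is needed.

### A. AND Cells

**Theorem 3.** *For $0<\alpha\le1/2$ and all $R,\sigma>0$,*
$$S_{\rm DP}(R,\alpha)\le1+R+2e\ln(1/\alpha)\frac E{\sigma^2}.\tag{10}$$
*There is an absolute constant $\alpha_0>0$ such that, for fixed $\alpha\le\alpha_0$ and fixed $\sigma$,*
$$\liminf_{R\to\infty}\frac{\sigma^2S_{\rm DP}(R,\alpha)}E\ge\frac{\ln(1/\alpha)}{40}.\tag{11}$$

If $\sigma^2\le\alpha\le\alpha_0$, then $R\le E/\sigma^2$, and the two bounds agree up to an absolute factor. In this regime there are three levels of energy efficiency. The coefficient of $E/\sigma^2$ is bounded for scalar codes, of order $\ln(1/\alpha)$ for one DP, and of order $\ln^2(1/\alpha)$ for an MVM. We do not determine the DP limit when $\sigma^2\gg\alpha$.

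### B. XNOR Cells

Let $A$ be a finite real matrix normalized by $\max_{s_i,t_j=\pm1}\sum A_{ij}s_it_j=1$. Let $K(A)$ be the maximum of $\sum A_{ij}\langle u_i,v_j\rangle$ over vectors in the unit ball of a Hilbert space. Grothendieck's constant is $K_G=\sup_AK(A)$. It is known that $6\pi/11\le K_G<1.783$ [11].

**Theorem 4.** *For all $R,\sigma>0$,*
$$S^\pm_{\rm DP}(R)\le1+R+\frac R{K_G^2\sigma^2}.\tag{12}$$
*For each fixed $\sigma$,*
$$\liminf_{R\to\infty}\frac{\sigma^2S^\pm_{\rm DP}(R)}R\ge\frac1{K_G^2}.\tag{13}$$

Asymptotically, these bounds differ by the factor $1+K_G^2\sigma^2$, which is below 0.14 dB at $\sigma=0.1$.

The constant $K_G$ is known to govern asymmetric binary embeddings that are unbiased on *every* pair of inputs [12]. That fact does not give (12). Independent Gaussian vectors are almost orthogonal, so the MSE hardly tests a code on correlated pairs. Our proof uses the fact that the error, as a kernel in $x$ and $W$, has rank at most $M+N$ apart from the offsets. This forces a code with small MSE to be accurate, on average, on correlated pairs too. The same argument with an imaginary correlation gives (10).

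## V. Numerical Evaluation

Table I lists the asymptotic resources per MAC for AND cells, in units of $\sigma^2\,\mathrm{SNR}$. The entries are evaluated from the formulas above and are not circuit simulations.

**Table I. Asymptotic cost of compute SNR**

| Code | Activity $\alpha$ | Discharges $E$ | Accesses $R$ |
|---|---|---|---|
| Any scalar code | any | at least 0.405 | at least $0.405/\alpha$ |
| Optimal MVM code | 0.073 | 0.446 | 6.10 |
| Optimal MVM code | $10^{-2}$ | 0.105 | 10.5 |
| Optimal MVM code | $10^{-3}$ | 0.039 | 39 |
| Optimal MVM code | $10^{-4}$ | 0.020 | 198 |

Lowering the activity from 7.3% to 1% reduces the discharge energy by a factor of 4.2 and raises the access count by a factor of 1.7. The result is 5.8 dB beyond the bound for every scalar code.

For XNOR cells, take as reference the SNR $R/\sigma^2$ obtained by averaging $R$ noisy copies of each exact product. The unavoidable asymptotic loss is 3.92 dB for an MVM. For one DP with $\sigma\to0$, it is $20\log_{10}K_G$, between 4.67 and 5.03 dB. The MVM limit is strictly better whenever $\sigma\le0.25$, since then $\sigma^2+K_G^{-2}<4/\pi^2$.

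## VI. Conclusions and Summary

Within the model of Section II, and at high SNR:

- The SNR per AND-cell access is largest when about 27% of the input bits and 27% of the stored bits are 1. Higher activity wastes both area and energy.
- Below that activity, area can be exchanged for discharge energy according to (4). Word-line and static costs limit the exchange according to (8).
- Entry-by-entry number formats capture only a bounded part of this gain.
- Coding across outputs is necessary for XNOR cells with $\sigma\le0.25$, and for AND cells with small $\alpha$ and $\sigma^2\le\alpha$.

The upper bounds hold at every size. The codes are asymptotic, and we have not shown how much of their gain remains at practical sizes once encoders and ADCs are charged.

## Appendix A. Upper Bounds

Discard all accesses with $\theta_k=0$. By (2) and the Cauchy–Schwarz inequality,
$$0\le X\le\sum_k|c_k|\kappa_k+\sqrt Y\,\|\Delta\|\quad\Longrightarrow\quad X^2\le\mathrm{MSE}\left(Y+\frac1{\sigma^2}\sum_k\frac{\kappa_k^2}{\theta_k}\right).\tag{14}$$

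**Derivation of (6).** Let $Z$ be standard normal, and let $a\in\{0,1\}$ have mean $p=Q(\tau)$. Taking expectations in $(\mathbf 1\{Z>\tau\}-a)(Z-\tau)\ge0$ gives $\mathbb E[aZ]\le I(p)$.

Hence $z_k=\mathbb E[a_kx]$ has norm at most $I(p_k)$. The variable $c_k^{\mathsf T}Wz_k$ is centered Gaussian with standard deviation $|c_k||z_k|$. Therefore
$$\mathbb E\big[a_kb_k\langle c_k,Wx\rangle\big]=\mathbb E\big[b_k\,c_k^{\mathsf T}Wz_k\big]\le|c_k|I(p_k)I(q_k).$$
The offsets are orthogonal to $Wx$. Correlating the noiseless output $Wx+\Delta$ with $Wx$ gives
$$NP\le\sum_k|c_k|I(p_k)I(q_k)+\sqrt{NP}\,\|\Delta\|.$$
Now (14), with $\theta_k=p_kq_k$, proves (6).

**Derivation of (5).** For $a\in\{-1,1\}$, we have $\mathbb E[aZ]\le\sqrt{2/\pi}$. The preceding argument with $\kappa_k=2/\pi$ and $\theta_k=1$ proves the XNOR bound.

For AND cells, put $\mu(\tau)=\varphi(\tau)/Q(\tau)>\max(\tau,0)$, so that $J(p)=p\mu^2$. We have $\mu'=\mu(\mu-\tau)\in(0,1)$, because $1-\mu'=\operatorname{Var}(Z\mid Z>\tau)$. Consequently $\tau/\mu$ is increasing.

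With $t=-\ln Q(\tau)$, we get $dt/d\tau=\mu$ and $d\ln\mu/dt=1-\tau/\mu$. So $\ln J(e^{-t})$ is concave in $t$, and
$$J(p)J(q)\le\psi(pq),\qquad\text{where }\psi(\alpha)=J(\sqrt\alpha)^2=\alpha G(\alpha).$$
For $\alpha=Q(\tau)^2$, we have $d\alpha/d\tau=-2\alpha\mu$, which gives
$$\psi'(\alpha)=\mu^3(2\tau-\mu).$$
The factor $2\tau-\mu$ is increasing in $\tau$ and vanishes at $\tau_*$. Thus $\psi$ is increasing and concave on $[0,\alpha_*]$, with $\psi(0)=0$, and it is decreasing beyond $\alpha_*$.

For $\alpha\le\alpha_*$, the tangent at $\alpha$ therefore lies above $\psi$ on $[0,1]$ and has nonnegative slope and intercept. By (3), $\sum_k\psi(\theta_k)\le RNP\,\psi(\alpha)$. For $\alpha>\alpha_*$, use $\psi\le\psi(\alpha_*)$. Substitution in (6) finishes the proof. ∎

**Derivation of (9).** Let $V=\operatorname{sgn}(W)\operatorname{sgn}(x)$, with signs taken entrywise. Then $\|V\|^2=NP$ and $\mathbb E\langle V,Wx\rangle=2NP/\pi$, and $V$ is orthogonal to the offsets.

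In a scalar code, $a_kb_k$ is correlated with at most one of the products $\operatorname{sgn}(W_{ij})\operatorname{sgn}(x_j)$. Hence $\mathbb E[a_kb_k\langle c_k,V\rangle]\le|c_k|\theta_k$. Apply (14) with $X=2NP/\pi$, $Y=NP$ and $\kappa_k=\theta_k$. ∎

For $P=1$, write $w$ for the weight vector. Let $L^2$ be the real space of square-integrable functions of a standard Gaussian vector in $\mathbb R^N$, with coordinate functions $e_j$. Write $a^{\rm o}(x)=(a(x)-a(-x))/2$.

**Lemma 1.** *Let $\Lambda$ be a bilinear form on $L^2$ with $|\Lambda(a,b)|\le\|a\|\|b\|$ and $\sum_j\Lambda(e_j,e_j)=N$. If a DP code has $M\le RN$ and $|\Lambda(a_k^{\rm o},b_k^{\rm o})|\le\kappa_k$, then*
$$\mathrm{SNR}\le1+R+\frac1{\sigma^2N}\sum_k\frac{\kappa_k^2}{\theta_k}.$$

*Proof.* Project $\Delta$ orthogonally onto the functions that are odd in both $x$ and $w$. This removes the offsets and leaves
$$\Delta^{\rm o}=\sum_kc_k\,a_k^{\rm o}\otimes b_k^{\rm o}-\sum_je_j\otimes e_j,\qquad\|\Delta^{\rm o}\|\le\|\Delta\|.$$
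This tensor has at most $M+N$ nonzero singular values $s_i$, and $\sum s_i^2=\|\Delta^{\rm o}\|^2$. Extend $\Lambda$ linearly to finite-rank tensors. The singular value decomposition gives
$$|\Lambda(\Delta^{\rm o})|\le\sum_is_i\le\sqrt{M+N}\,\|\Delta\|.$$
Hence $N\le\sum_k|c_k|\kappa_k+\sqrt{M+N}\,\|\Delta\|$, and (14) applies. ∎

**Derivation of (10).** Let $T_z$ multiply the degree-$d$ Hermite component $a^{(d)}$ by $z^d$. Beckner's theorem [13] states that, in every dimension,
$$\|T_{it}a\|_{r/(r-1)}\le\|a\|_r\qquad\text{for }0<t\le1,\ r=1+t^2.$$
Imaginary noise is also used to prove Fourier level inequalities in [14]. Set
$$\Lambda(a,b)=\frac1t\operatorname{Im}\mathbb E[b\,T_{it}a]=\sum_{d\text{ odd}}(-t^2)^{(d-1)/2}\,\mathbb E[a^{(d)}b^{(d)}].$$
This form satisfies the hypotheses of Lemma 1 and depends only on odd parts. By Hölder's inequality and Beckner's theorem, we may take $\kappa_k=\theta_k^{1/r}/t$.

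Choose $t^2=1/(2\ln(1/\alpha))<1$, and put $\gamma=2/r-1\in(0,1)$. Then $1-\gamma\le2t^2$, so $\alpha^\gamma\le e\alpha$. By concavity and (3),
$$\sum_k\frac{\kappa_k^2}{\theta_k}=\frac1{t^2}\sum_k\theta_k^\gamma\le\frac{M^{1-\gamma}(\alpha RN)^\gamma}{t^2}\le\frac{RN\alpha^\gamma}{t^2}\le2e\ln(1/\alpha)\,EN.$$
Lemma 1 now gives (10). ∎

**Derivation of (12).** We turn a matrix into a form on Gaussian space, a device used in [15]. Take a normalized $A$ and unit vectors $u_i,v_j\in\mathbb R^d$ that attain $K=K(A)$. Let $\Gamma$ be a standard Gaussian $N\times d$ matrix, and set
$$\Lambda(a,b)=\frac1K\sum_{i,j}A_{ij}\,\mathbb E[a(\Gamma u_i)\,b(\Gamma v_j)].$$
Each $\Gamma u_i$ and $\Gamma v_j$ is standard Gaussian. So $a(\Gamma u_i)$ and $b(\Gamma v_j)$ are Hilbert space vectors of norms $\|a\|$ and $\|b\|$. The definition of $K(A)$ gives $|\Lambda(a,b)|\le\|a\|\|b\|$, and $\Lambda(e_j,e_j)=1$ for each $j$.

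Since $|a_k^{\rm o}|,|b_k^{\rm o}|\le1$ pointwise, the normalization of $A$ allows $\kappa_k=1/K$. Apply Lemma 1 and let $K\to K_G$. ∎

## Appendix B. Code Constructions

The next lemma uses the net argument familiar from Dvoretzky-type theorems [16].

**Lemma 2.** *Fix $p\in(0,1/2]$ and $\varepsilon>0$. For every sufficiently large integer $L$, and then all large $n$, there are $m=Ln$ vectors $g_k\in\mathbb R^n$ of norm at most $(1+\varepsilon)\sqrt n$ such that every $z$ with $|z|\le1$ can be written as*
$$z=\frac{1+\varepsilon}{mI(p)}\sum_ku_kg_k,\qquad u\in\mathcal U_p=\Big\{u\in[0,1]^m:\sum_ku_k\le pm\Big\}.$$

*Proof.* The function $h(\xi)=\max_{u\in\mathcal U_p}\langle u,\xi\rangle$ is nonnegative and $\sqrt m$-Lipschitz. For standard Gaussian $\xi$, try $u_k=\mathbf 1\{\xi_k>\tau\}$ with $Q(\tau)$ slightly below $p$. The law of large numbers gives $\liminf_m\mathbb Eh(\xi)/m\ge I(p)$.

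Choose $\eta>0$ with $I(p)-5\eta\ge I(p)/(1+\varepsilon)$. For large $m$, Gaussian concentration gives
$$\Pr\{h(\xi)<m(I(p)-2\eta)\}\le e^{-\eta^2m/2}.$$
Let $\Gamma$ be a standard Gaussian $m\times n$ matrix with rows $g_k$. Take an $\eta$-net of the unit sphere of size at most $(3/\eta)^n$, and let $L>2\eta^{-2}\ln(3/\eta)$. With probability tending to 1, all of the following hold:

- $h(\Gamma v)\ge m(I(p)-2\eta)$ at every net point $v$;
- the operator norm of $\Gamma$ is at most $3\sqrt m$;
- every row has norm at most $(1+\varepsilon)\sqrt n$.

For such a $\Gamma$, every unit vector $v$ has $h(\Gamma v)\ge m(I(p)-5\eta)$. The left side is the support function of the compact convex set $\Gamma^{\mathsf T}\mathcal U_p$. That set therefore contains the ball of radius $mI(p)/(1+\varepsilon)$. Selecting the $u$ of least norm makes the encoder measurable. ∎

**Derivation of (7).** Let $N=P=n=\lceil\ln^2R\rceil$ and $\rho=(1+\varepsilon)\sqrt n$. Take families $(g_k)$ for $p$ and $(h_l)$ for $q$ from Lemma 2, with a common $L$.

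Expand $x/\rho$ in the first family, with coefficients $u_k$. Expand each $Wg_k/\rho^2$ in the second, with coefficients $v_{kl}$. If a vector lies outside the unit ball, set its coefficients to zero. Such an overflow occurs with probability at most $(m+1)e^{-\varepsilon^2n/2}$. Without overflow,
$$Wx=\sum_{k,l}d_l\,u_kv_{kl},\qquad d_l=\frac{(1+\varepsilon)^2\rho^3}{m^2I(p)I(q)}\,h_l,\qquad|d_l|\le d:=\frac{(1+\varepsilon)^6}{L^2I(p)I(q)}.$$

Let $r=\lfloor R/L^2\rfloor$. For $1\le i\le r$, give the cell in row $(k,i)$ and column $l$ the gain $d_l/r$ and the bits
$$a_{ki}=\mathbf 1\{i\le ru_k\},\qquad b_{kli}=\lfloor iv_{kl}\rfloor-\lfloor(i-1)v_{kl}\rfloor.$$
The sum over $i$ telescopes:
$$\sum_ia_{ki}b_{kli}=\big\lfloor\lfloor ru_k\rfloor v_{kl}\big\rfloor\in[\,ru_kv_{kl}-2,\ ru_kv_{kl}\,].$$
There are $M=rm^2\le Rn^2$ accesses. For every input, at most $pM$ of them have input bit 1, and at most $pqM$ discharge. The noise term in (2) is thus at most
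$$\sigma^2\frac{d^2}{r^2}\,pqM=\frac{(1+\varepsilon)^{12}\sigma^2n^2}{rL^2J(p)J(q)}.\tag{15}$$

Without overflow, $|\Delta|\le2m^2d/r=O(n^2/R)$. In all cases the noiseless output has norm $O(n^2)$, and $\|Wx\|_4=O(n)$. By Cauchy–Schwarz, overflow contributes at most $n^{O(1)}e^{-\varepsilon^2n/4}$ to $\|\Delta\|^2$. Hence $\|\Delta\|^2=o(n^2/R)$, which proves (7).

For larger matrices, tile with this code and subtract the mean error of each tile. Tiles that feed the same outputs use disjoint operands, so their MSEs add. ∎

**Tightness in Theorem 1.** For AND cells, take $p=q=\sqrt{\min(\alpha,\alpha_*)}$ in (7). Let $R\to\infty$ and then $\varepsilon\to0$.

For XNOR cells, take $p=q=1/2$, and set $a'=2a-1$ and $b'=2b-1$. Then $ab=(a'b'+a'+b'+1)/4$, and the offsets absorb the last three terms. The error $\Delta$ is unchanged. The noise term is at most $\sigma^2Md^2/(16r^2)$, one quarter of (15). Since $J(1/2)=1/\pi$, the coefficient is $4/\pi^2$. ∎

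**Derivation of (11).** Let $N=n$ be the largest integer with $111\cdot5^{n/2}\sqrt\alpha\le1$. For small $\alpha$, we have $n\ge\frac12\ln(1/\alpha)$.

Take a $\frac12$-net $\mathcal V$ of the unit ball, contained in the ball, with at most $5^n$ points including 0. Start at the least integer $i$ with $|x|\le2^i$ and quantize successive residuals. This gives
$$x=\sum_{i\in\mathbb Z}2^iv_i(x),\qquad v_i(x)\in\mathcal V,$$
where $v_i(x)=0$ unless $|x|>2^{i-1}$.

For $v\in\mathcal V\setminus\{0\}$, $j\in\mathbb Z$ and $s=\pm1$, index a term by $t=(i,v,j,s)$. Let $a_t=\mathbf 1\{v_i(x)=v\}$. Let $b_t$ be the binary digit of weight $2^j$ in $\max(s\langle v,w\rangle,0)$, and put $d_t=s2^{i+j}$. Then $\langle x,w\rangle=\sum_td_ta_tb_t$, and
$$\sum_t|d_t|\theta_t=\mathbb E\sum_i2^i|\langle v_i(x),w\rangle|\le4\,\mathbb E|x|\le4\sqrt n.\tag{16}$$

For any random variable $Y$, Markov's inequality gives
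$$\sum_j2^j\sqrt{\Pr\{|Y|\ge2^j\}}\le\sum_j\min\big(2^j,\,2^{-j}\|Y\|_4^2\big)\le4\|Y\|_4.$$
Apply this to $2|x|$ and to $\langle v,w\rangle$, whose $L^4$ norms are at most $2\cdot3^{1/4}\sqrt n$ and $3^{1/4}$. Summing over $s$, and using Cauchy–Schwarz over $v$, gives
$$\sum_t|d_t|\sqrt{\theta_t}\le64\sqrt3\cdot5^{n/2}\sqrt n\le\sqrt{n/\alpha}.\tag{17}$$

Keep only the terms with $\theta_t>0$ and $|i|,|j|\le\log_2R$. Since $n$ is fixed, their number is $T=O(\ln^2R)$. The geometric tails of the sums behind (17) show that the omitted terms give $\|\Delta\|=O(1/R)$.

Set $\lambda=(En-T)/(4\sqrt n)$. Implement term $t$ with
$$r_t=\Big\lceil\lambda|d_t|\min\big(1,\sqrt{\theta_t/\alpha}\big)\Big\rceil$$
cells, each of gain $d_t/r_t$. By (16), the expected number of discharges is at most $4\lambda\sqrt n+T=En$. By (17), the number of accesses is at most $\lambda\sqrt n/\alpha+T\le Rn$ for large $R$. The noise term is
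$$\sigma^2\sum_t\frac{d_t^2\theta_t}{r_t}\le\frac{\sigma^2}\lambda\sum_t|d_t|\big(\theta_t+\sqrt{\alpha\theta_t}\big)\le\frac{5\sigma^2\sqrt n}\lambda.$$
Thus $\mathrm{SNR}\ge(1-o(1))\,nE/(20\sigma^2)$, which proves (11). ∎

**Derivation of (13).** Fix $\eta\in(0,1/2)$. Let $n=\lceil\sqrt{\ln R}\,\rceil$, let $n'\in[R,2R)$ be a power of two, and put
$$N=nn',\qquad\rho=(1+\eta)\sqrt n,\qquad B=\lceil4\log_2R\rceil.$$
Split $x$ into $n'$ blocks of length $n$, and project each block onto the ball of radius $\rho$. Call the result $\bar x$, and set $x'=x-\bar x$. Treat $w$ in the same way. Then
$$\langle x,w\rangle=\langle\bar x,\bar w\rangle+\langle x',w\rangle+\langle\bar x,w'\rangle.$$
We approximate this by a sum $\sum_{t=1}^Td_ta_t(x)b_t(w)$ of products of signs, and track its total weight $D=\sum_t|d_t|$.

*Main term.* Take an $\eta$-net $\mathcal V$ of the unit ball of $\mathbb R^n$, contained in the ball, with at most $(3/\eta)^n$ points. Successive quantization writes each projected block as $\rho\sum_{i\ge0}\eta^iv_i$ with $v_i\in\mathcal V$. Keep the first $B$ terms. This changes the inner product by $O(N2^{-B})$.

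By the definition of $K_G$ and the separation theorem, the matrix $(\langle u,v\rangle/K_G)_{u,v\in\mathcal V}$ is a convex combination of rank-one sign matrices. By Carathéodory's theorem, $|\mathcal V|^2+1$ of them suffice. Apply this decomposition to each pair of retained terms in each block. We obtain at most $NR^{o(1)}$ products of signs, of total weight at most
$$\frac{n'\rho^2K_G}{(1-\eta)^2}=NK_G\left(\frac{1+\eta}{1-\eta}\right)^2.$$

*Cross terms.* Put $\nu=e^{-\eta^2n/8}$. A block exceeds radius $\rho$ with probability at most $\nu^4$. Each $x'_j$ is symmetric, satisfies $|x'_j|\le|x_j|$, and vanishes unless its block exceeds that radius. By Cauchy–Schwarz, $\mathbb E|x'_j|^k\le\nu^2k!$ for $k\ge2$.

Apply a normalized Hadamard matrix of order $n'$ across the blocks of both vectors in each cross term. This preserves inner products. Each transformed coordinate of $x'$ or $w'$ is a normalized sum of $n'$ independent symmetric variables. By Bernstein's inequality, its magnitude exceeds $s$ with probability at most
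$$2\exp\left(-\frac{s^2}{4\nu^2+2s/\sqrt{n'}}\right).$$
At $s=\nu\ln R$, this is at most $2e^{-(\ln R)^2/6}$ for large $R$. The same bound holds for $\bar x$ and $w$, with $\nu$ replaced by 1.

Clip each transformed coordinate at its level $s$. Write the result as $s\sum_{i\ge1}\pm2^{-i}$ and keep $B$ digits. The cross terms then use $2NB^2$ products of signs, of total weight at most $2N\nu\ln^2R=o(N)$.

*Error and noise.* When no coordinate is clipped, the total error is $O(N2^{-B})=O(R^{-2})$. The probability of any clipping decays faster than every power of $R$, while $D$ and $\|\langle x,w\rangle\|_4$ are polynomially bounded. Hence $\|\Delta\|^2=o(N/R)$. Also $T=o(RN)$.

Set $\lambda=(RN-T)/D$, and implement term $t$ with $r_t=\lceil\lambda|d_t|\rceil$ cells of gain $d_t/r_t$. This uses at most $RN$ accesses. The noise term is at most $\sigma^2D/\lambda=\sigma^2D^2/(RN-T)$. Therefore
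$$\mathrm{SNR}\ge(1-o(1))\left(\frac{1-\eta}{1+\eta}\right)^4\frac R{K_G^2\sigma^2}.$$
Letting $R\to\infty$ and then $\eta\to0$ proves (13). ∎
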